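\documentclass[12pt]{article}

\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\allowdisplaybreaks

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{rem}[thm]{Remark}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}[thm]{Assumption}

\newcommand{\dd}{\,{\rm d}}
\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cx}{\leq_{\rm cx}}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\ES}{ES}

\title{The worst-case error distribution of MCMC integration under a spectral gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
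\maketitle

\begin{abstract}
We consider Markov chain Monte Carlo (MCMC) integration for kernels $K$ such that $\Id-K$ has an inverse of norm at most $s$ on the centred $L^2$ functions. For every distribution of the integrand, every sample size $n$ and every convex loss we determine the worst possible error, up to scaling the error by an absolute constant. The error is dominated in convex order by a constant multiple of the mean of $\lceil n/s\rceil$ independent copies of a Hardy transform of the integrand. One reversible chain is the worst in all cases, and it is not the lazy independent sampler. In particular, for each single integrand the $p$-mean error is at most $Cp$ times that of plain Monte Carlo with $\lceil n/s\rceil$ samples. The main tool is a Hoffmann-J{\o}rgensen inequality for Markov chains, valid in every Banach space under the same assumption.
\end{abstract}

\noindent
\textbf{Classification:} 65C05; 60J22; 60E15

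\section{Introduction}

Suppose that we want to compute the mean $\pi(f)$ of an integrable function $f$ under a probability measure $\pi$. An MCMC method simulates a Markov chain $(X_j)_{j\in\N}$, whose kernel $K$ leaves $\pi$ invariant, and returns
\[
S_nf=\frac1n\sum_{j=1}^n f(X_j).
\]
Often a spectral gap is all that is known about $K$. In its weakest form, this says that $\Id-K$ has an inverse of norm at most $s$ on the centred square integrable functions. The usual interpretation is that $n$ steps of the chain are worth $m=\lceil n/s\rceil$ independent samples.

This interpretation has been justified for one error criterion and one class of integrands at a time. For the mean squared error we refer to \cite{Rud12,Cha23}. On the unit ball of $L^p(\pi)$ with $p\in(1,2)$, Hofstadler \cite{Hof24} proved the optimal rate $n^{1/p-1}$ for the absolute mean error, improving \cite{RS15}. For finite chains with an absolute gap, Naor, Rao and Regev \cite{NRR20} found the order of the worst $p$-mean error on this ball for all $p\geq1$. Rosenthal inequalities with unspecified constants follow from the theory of $\rho$-mixing sequences \cite{Sha95}. For bounded $f$ there are Hoeffding and Bernstein inequalities \cite{Lez98,LP04,Pau15,FJS21}, and Bernstein-type bounds under the weak form of the gap were given in \cite{HL24,Zhu26}. In \cite{LP04,FJS21,NRR20} the extremal example is the \textit{lazy independent sampler}, which draws a new point from $\pi$ with probability $1/s$ and otherwise does not move.

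Here we answer the question behind these results: given $s$ and the distribution of $f$, how large can the error be in distribution? Theorem~\ref{thm:real} shows that for a stationary chain, every $f\in L^1(\pi)$ and \textit{every} convex $\Phi\colon\R\to\R$,
\begin{equation}\label{equ:intro}
\E\big[\Phi(S_nf-\pi(f))\big]\leq \E\bigg[\Phi\bigg(\frac Cm\sum_{i=1}^m\xi_i\bigg)\bigg].
\end{equation}
Here $C$ is an absolute constant and the $\xi_i$ are independent. Their law is obtained from that of $f-\pi(f)$ by applying the Hardy operator $Q\mapsto\int_{\cdot}^1Q(t)\dd t/t$ to the quantile functions of the positive and the negative part. We also give a formula, sharp up to absolute constants, for the worst expected shortfall of the error at every level. One reversible chain attains it for all integrand laws, all $n$ and all levels, see Theorem~\ref{thm:worst}. The lazy independent sampler can miss the worst case by a factor of order $\log m$.

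Convex comparisons with independent sums are known for negatively associated variables \cite{Sha00}. We are not aware of one under a spectral gap. Our formula is a Markov chain counterpart of the estimates for independent sums in \cite{Kla80,HM01}, and bounds in terms of quantile functions are familiar from the theory of strong mixing \cite{Rio17}.

The proof rests on a result of separate interest, Theorem~\ref{thm:banach}. In any Banach space, it bounds the error at level $\delta$ by the mean error of the \textit{same} chain during about $n/\log(1/\delta)$ steps, plus an explicit tail term. For independent sums such inequalities go back to Hoffmann-J{\o}rgensen \cite{HJ74}, and for chains they have been obtained through regeneration \cite{Ada08}. The classical argument restarts the sum at a stopping time. For a chain this is a restart from an unknown state, about which a spectral gap says nothing. We get around this by writing the conditional moment generating function as a potential and bounding its energy by means of the gap. Large values of $f$ are then treated one level set at a time.

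Section~\ref{sec:errorbounds} contains the statements and some discussion. All proofs are given in Section~\ref{sec:proofs}.

\section{Error distributions in MCMC integration}\label{sec:errorbounds}

Let $K$ be a Markov kernel on a measurable space $\cX$ with invariant distribution $\pi$. The chain is stationary unless we say otherwise. Neither reversibility nor aperiodicity is needed. We write $L^2_0(\pi)$ for the centred functions in $L^2(\pi)$ and $\norm{\cdot}_p$ for $L^p$ norms of functions and random variables. The letters $c,C$ denote positive absolute constants, which may change from line to line. We work under the assumption of \cite{Hof24}, which for finite chains is the gap studied in \cite{Cha23}.

\begin{assumption}\label{ass}
The operator $\Id-K$ is invertible on $L_0^2(\pi)$, and $s\in[1,\infty)$ is an upper bound for the norm of its inverse.
\end{assumption}

For an integrable random variable $Z$ let $Q_Z(t)=\inf\{v\colon\Prob(Z>v)\leq t\}$. The \textit{expected shortfall} of $Z$ at level $\delta\in(0,1]$ is
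\begin{equation}\label{equ:ES}
\begin{split}
\ES_\delta(Z)=\frac1\delta\int_0^\delta Q_Z(t)\dd t
&=\max\big\{\E[ZD]\colon 0\leq D\leq1/\delta,\ \E[D]=1\big\}\\
&=\inf_{t\in\R}\big(t+\delta^{-1}\E[(Z-t)_+]\big),
\end{split}
\end{equation}
see \cite[Section 4.4]{FS16}. It is monotone and subadditive in $Z$, it is at least $\E[Z]$, and $\Prob(Z>\ES_\delta(Z))\leq\delta$. Thus a bound for it is also a confidence bound.

We write $Z\cx Z'$ if $\E[\Phi(Z)]\leq\E[\Phi(Z')]$ for all convex $\Phi\colon\R\to\R$. This order is preserved under independent sums. For variables with equal means it is equivalent to $\ES_\delta(Z)\leq\ES_\delta(Z')$ for all $\delta$, see \cite[Section 3.A]{SS07}. A centred variable satisfies $\delta\ES_\delta(Z)=(1-\delta)\ES_{1-\delta}(-Z)$. Hence, for centred variables,
\begin{equation}\label{equ:criterion}
Z\cx Z'\quad\Longleftrightarrow\quad \ES_\delta(\pm Z)\leq\ES_\delta(\pm Z')\ \text{ for all }\delta\in(0,1/2].
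\end{equation}

From now on $n\in\N$ and $\delta\in(0,1/2]$ are arbitrary, and
\[
m=\lceil n/s\rceil,\qquad L=\lfloor\log_2(1/\delta)\rfloor,\qquad k=\lceil m/L\rceil .
\]
The upper tail of a real random variable $Y$ enters our bounds through
\[
T_{m,\delta}(Y)=\int_0^\infty\min\Big\{1,\ \frac1m\log\Big(1+\frac m\delta\,\Prob(Y>v)\Big)\Big\}\dd v .
\]
For a function $f$ with values in a separable Banach space $(\B,\vert\cdot\vert)$ we set
\[
S_n^*f=\frac1n\max_{j\leq n}\bigg\vert\sum_{i=1}^jf(X_i)\bigg\vert ,
\]
so that $\vert S_nf-\pi(f)\vert\leq S_n^*(f-\pi(f))$.

\begin{thm}\label{thm:banach}
Under Assumption~\ref{ass}, every integrable $f\colon\cX\to\B$ satisfies
\[
\ES_\delta(S_n^*f)\leq C\Big(\E\big[S^*_{\lceil n/L\rceil}f\big]+T_{m,\delta}\big(\vert f(X_1)\vert\big)\Big).
\]
\end{thm}

For real integrands the first term can be expressed through independent samples. Given an integrable $Y$, let $W_j(Y)$ be the m[]ean of $j$ independent copies of $Y$. For centred $Y$ put
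\[
e_j(Y)=\E\vert W_j(Y)\vert,\qquad R_{m,\delta}(Y)=e_k(Y)+T_{m,\delta}(Y).
\]
Thus $e_j$ is the absolute mean error of plain Monte Carlo. It is non-increasing in $j$ by Jensen's inequality. With $U$ uniform on $(0,1)$, the \textit{Hardy transform} of an integrable $Y$ is
\[
\cH Y=\int_U^1Q_{Y_+}(t)\frac{\dd t}{t}-\int_{1-U}^1Q_{Y_-}(t)\frac{\dd t}{t}.
\]
For example, a random sign is transformed into a Laplace variable. The next two theorems are our main result.

\begin{thm}\label{thm:real}
Let Assumption~\ref{ass} hold, let $f\in L^1(\pi)$ be real-valued and put $Y=f(X_1)-\pi(f)$. Then
\[
\ES_\delta\big(S_nf-\pi(f)\big)\leq C\,R_{m,\delta}(Y)
\qquad\text{and}\qquad
S_nf-\pi(f)\cx C\,W_m(\cH Y).
\]
\end{thm}

\begin{thm}\label{thm:worst}
For every $s\geq18$ there is a kernel $K^\circ$ on $\{0,1\}\times(0,1)$ which is reversible w.r.t.\ the uniform distribution, satisfies Assumption~\ref{ass}, and has the following properties. Let $Y$ be centred, put $f^\circ(a,t)=Q_Y(t)$, so that $f^\circ$ has the law of $Y$, and let $S_n^\circ$ be the estimator based on $K^\circ$.
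\begin{enumerate}
\item[(i)] For all $n$ and $\delta$ we have $\ES_\delta(S_n^\circ f^\circ)\geq c\,R_{m,\delta}(Y)$.
\item[(ii)] For all $K$, $f$ and $Y$ as in Theorem~\ref{thm:real} we have $S_nf-\pi(f)\cx C\,S_n^\circ f^\circ$.
\item[(iii)] If $\delta\geq2^{-m}$, then $\ES_\delta(W_m(\cH Y))\leq C\,\ES_\delta(S_n^\circ f^\circ)$.
\end{enumerate}
\end{thm}

So, for a given law of the integrand and any convex $\Phi$, the supremum of $\E[\Phi(S_nf-\pi(f))]$ over all chains satisfying Assumption~\ref{ass} lies between $\E[\Phi(S_n^\circ f^\circ)]$ and $\E[\Phi(CS_n^\circ f^\circ)]$. By (iii), the comparison \eqref{equ:intro} is sharp down to exponentially small levels. For the $p$-mean error the Hardy transform costs only a factor $p$.

\begin{cor}\label{cor}
Let Assumption~\ref{ass} hold.
\begin{enumerate}
\item[(i)] For $p\in[1,\infty)$, real $f\in L^p(\pi)$ and $Y=f(X_1)-\pi(f)$ we have
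\[
\norm{S_nf-\pi(f)}_p\leq Cp\,\norm{W_m(Y)}_p .
\]
\item[(ii)] For $p\in[2,\infty)$ and $f\colon\cX\to\B$ with $\norm{f}_p<\infty$ we have
\[
\norm{S_n^*f}_p\leq C\Big(\E\big[S^*_{\lceil n/p\rceil}f\big]+p\,(s/n)^{1-1/p}\norm{f}_p\Big).
\]
If $f$ is real and centred, the expectation on the right is at most $8\sqrt{ps/n}\,\norm{f}_2$.
\end{enumerate}
\end{cor}

\begin{rem}
Part (i) is a comparison for each single integrand, and for $p=1$ it needs no moment beyond the first. Let $p\in(1,2]$ and $1/p+1/q=1$. Since $\norm{W_m(Y)}_p\leq2m^{1/p-1}\norm{Y}_p$ by the von Bahr--Esseen inequality, H\"older's inequality gives for an initial distribution $\nu$
\[
\E_\nu\vert S_nf-\pi(f)\vert\leq C\,\norm{{\rm d}\nu/{\rm d}\pi}_q\,(s/n)^{1-1/p}\norm{f}_p .
\]
This is the theorem of \cite{Hof24} with $s$ in place of $s^2$. Part (ii) is a Rosenthal inequality. It sharpens the bound $C\sqrt{ps/n}\,\norm{f}_p$ of \cite{NRR20}, which is non-trivial for $p\leq n/s$. Finally, if ${\rm d}\nu/{\rm d}\pi\leq M$, then by \eqref{equ:ES} our upper bounds for $\ES_\delta$ hold under $\Prob_\nu$ with $\delta/M$ in place of $\delta$ on the right.
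\end{rem}

\begin{rem}
Assumption~\ref{ass} cannot be weakened. Suppose that the conclusion of Corollary~\ref{cor}(i) holds for $p=2$ and some $s\geq1$. Then $A=\frac1n\sum_{j=0}^{n-1}K^j$ has norm at most $1/2$ on $L^2_0(\pi)$ for some $n\leq Cs$. Now $\Id-A$ is the product of $\Id-K$ and a polynomial in $K$ of norm at most $n/2$. Hence Assumption~\ref{ass} holds with $Cs$ in place of $s$.
\end{rem}

\begin{rem}
In a general Banach space the first term in Theorem~\ref{thm:banach} cannot be replaced by the error of independent samples. Take simple random walk on a $3$-regular expander with $N$ vertices, so that $s$ stays bounded as $N\to\infty$. Let $f=(\one_\Gamma-\pi(\Gamma))_\Gamma$, with the maximum norm, where $\Gamma$ runs through the vertex sets of all walks with $n$ vertices. Then $\vert f\vert\leq1$ and $\vert S_nf\vert\geq1-n/N$. The mean error of $m$ independent samples tends to $1/m$ as $N\to\infty$.
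\end{rem}

The last result shows that the reduction to the lazy independent sampler, used in \cite{LP04} for exponential moments, does not extend to convex losses, not even up to a constant.

\begin{prop}\label{prop:lazy}
For all $n\geq s\geq1$ there are a bounded symmetric $Y$ and a level $\delta$ such that $R_{m,\delta}(Y)\geq(\log m)/m$, while the lazy independent sampler satisfies $\ES_\delta(S_nf)\leq9/m$ for every $f$ with the law of $Y$.
\end{prop}

\section{Proofs}\label{sec:proofs}

We start with two consequences of \eqref{equ:ES}. For $Z\geq0$, Jensen's inequality gives
\begin{equation}\label{equ:jensen}
\ES_\delta(Z)\leq\log\big(1+\delta^{-1}\E[e^Z-1]\big)\leq\log\big(\delta^{-1}\E[e^Z]\big).
\end{equation}
If $Z$ is centred and $\Prob(E)\leq\delta$, the choice $D=1+(\one_E-\Prob(E))/(2\delta)$ gives
\begin{equation}\label{equ:event}
\ES_\delta(Z)\geq\frac1{2\delta}\E[Z\one_E].
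\end{equation}
For $z\in(0,1)$ let $G_z=\sum_{j\geq0}z^jK^j$. The operator $(\Id-K)G_z=\Id-(1-z)KG_z$ has norm at most $2$. Therefore Assumption~\ref{ass}, which is in force throughout, implies
\begin{equation}\label{equ:resolvent}
\norm{G_z\rho-\frac{\pi(\rho)}{1-z}}_2\leq2s\norm{\rho}_2\qquad\text{for all }\rho\in L^2(\pi).
\end{equation}
We will also use that $s/n\leq2/m$ whenever $n\geq s$, in particular if $m\geq2$.

The following proposition is the central step. Its last part is the stopping argument of \cite{HJ74}.

\begin{prop}\label{prop:bounded}
Let $h\colon\cX\to\B$ be measurable with $\vert h\vert\leq b$, where $b>0$. Let $\ell\in\N$, and put $V=\ell\,\E[S_\ell^*h]$ and $\theta=1/(400V+4sb)$. Then
\[
\E\big[\exp(\theta nS_n^*h)\big]\leq4e^{n/\ell}.
\]
\end{prop}

\begin{proof}
We may assume $V>0$. Define
\[
O_{i,j}=\max_{i\leq i'\leq j'\leq j}\big\vert h(X_{i'})+\dots+h(X_{j'})\big\vert ,
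\]
with $O_{i,j}=0$ for $j<i$. Then $O_{1,j}\leq O_{1,i-1}+O_{i,j}$ and $O_{2,j}\leq O_{1,j}\leq b+O_{2,j}$. Let $z=\ell/(\ell+1)$, and let $\tau$ be independent of the chain with $\Prob(\tau\geq j)=z^{j-1}$ for $j\in\N$. Fix $r>0$ and consider the bounded function
\[
\varphi(x)=\E_x\big[\exp(\theta\min\{O_{1,\tau},r\})\big],
\]
where $\E_x$ refers to the chain with $X_1=x$. Replacing $O_{1,\tau}$ by $O_{2,\tau}$ turns $\varphi$ into $1-z+zK\varphi$. Hence $\rho=\varphi-(1-z+zK\varphi)$ satisfies
\[
0\leq\rho\leq(1-e^{-\theta b})\varphi\leq\theta b\,\varphi .
\]
Put $w=\varphi-1$. Then $w-zKw=\rho$, so $w=G_z\rho$ and $\pi(\rho)=(1-z)\pi(w)$. By \eqref{equ:resolvent} and $2s\theta b\leq1/2$,
\[
\pi(\rho w)\leq\frac{\pi(\rho)^2}{1-z}+2s\,\pi(\rho^2)\leq(1-z)\pi(w)^2+\frac12\pi(\rho)+\frac12\pi(\rho w).
\]
It follows that $\pi(\rho w)\leq(1-z)(2\pi(w)^2+\pi(w))\leq2(1-z)\pi(\varphi)^2$.

Let $A=\sum_{j\leq\tau}\rho(X_j)$, so that $w(x)=\E_x[A]$. The Markov property and the lack of memory of $\tau$ yield
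\[
\E[A^2]\leq2\,\E\bigg[\sum_{j\leq\tau}\rho(X_j)\sum_{i=j}^{\tau}\rho(X_i)\bigg]=\frac{2\pi(\rho w)}{1-z}\leq4\pi(\varphi)^2 .
\]
Therefore, for every stopping time $\sigma$ of the chain,
\begin{equation}\label{equ:restart}
\E\big[w(X_\sigma)\one_{\{\sigma\leq\tau\}}\big]=\E\bigg[\sum_{\sigma\leq j\leq\tau}\rho(X_j)\bigg]\leq\E\big[A\one_{\{\sigma\leq\tau\}}\big]\leq2\pi(\varphi)\sqrt{\Prob(\sigma\leq\tau)} .
\end{equation}

Take $t=256V$ and $\sigma=\inf\{j\colon O_{1,j}>t\}$. By subadditivity and stationarity,
\[
\E[O_{1,\tau}]\leq\E\big[\lceil\tau/\ell\rceil\big]\,\E[O_{1,\ell}]\leq2\cdot2V,
\]
so $\Prob(\sigma\leq\tau)\leq1/64$. We have $O_{1,\tau}\leq t$ on $\{\sigma>\tau\}$ and $O_{1,\tau}\leq t+O_{\sigma,\tau}$ on $\{\sigma\leq\tau\}$. Since $e^{\theta t}\leq2$, the Markov property at $\sigma$ and \eqref{equ:restart} give
\[
\pi(\varphi)\leq e^{\theta t}\Big(1+\E\big[w(X_\sigma)\one_{\{\sigma\leq\tau\}}\big]\Big)\leq2+\frac12\pi(\varphi).
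\]
Thus $\pi(\varphi)\leq4$, and letting $r\to\infty$ shows $\E[\exp(\theta O_{1,\tau})]\leq4$. Finally, $nS_n^*h\leq O_{1,\tau}$ on the event $\{\tau\geq n\}$, which is independent of the chain and has probability at least $e^{-n/\ell}$.
\end{proof}

Suppose that $L<m$ and choose $\ell=\lceil n/L\rceil\leq2n/L$. As $\log(4e^L/\delta)\leq4L$, the proposition and \eqref{equ:jensen} show that
\begin{equation}\label{equ:bounded}
\ES_\delta(S_n^*h)\leq C\Big(\E\big[S^*_{\lceil n/L\rceil}h\big]+\frac{bL}{m}\Big)\qquad\text{if }\vert h\vert\leq b\text{ and }L<m.
\end{equation}

Next we deal with the large values of the integrand, by an expansion of Kac--Khasminskii type.

\begin{lem}\label{lem:rare}
Let $g\in L^1(\pi)$ be real and let $u\geq0$ satisfy $\pi(g>u)\leq L/m$. Then
\[
\pi\big((g-u)_+\big)\leq\ES_\delta\big(S_n(g-u)_+\big)\leq C\,T_{m,\delta}(g(X_1)).
\]
\end{lem}

\begin{proof}
The first inequality is clear. For the second we write $(g-u)_+=\int_u^\infty\one_{\{g>v\}}\dd v$. By \eqref{equ:ES} and Fubini's theorem it suffices to show, for every set $A$ with $0<a=\pi(A)\leq L/m$, that
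\begin{equation}\label{equ:layer}
\ES_\delta(S_n\one_A)\leq C\min\Big\{1,\frac1m\log\Big(1+\frac{ma}\delta\Big)\Big\}.
\end{equation}
The left side is at most $\min\{1,a/\delta\}$, which settles the case $m=1$. Let $m\geq2$, $\theta=1/(6s)$ and $z=s/(s+a)$. By \eqref{equ:resolvent}, the operator $J\rho=\one_A\,zKG_z(\one_A\rho)$ has norm at most $az/(1-z)+2s=3s$ on $L^2(\pi)$. We expand $\prod_{j\leq n}(1+\theta\one_A(X_j))$ and insert the factor $z^{j_r-j_1-n}\geq1$. This gives
\begin{align*}
\E\big[(1+\theta)^{nS_n\one_A}\big]-1
&=\sum_{r\geq1}\theta^r\sum_{j_1<\dots<j_r\leq n}\Prob(X_{j_1},\dots,X_{j_r}\in A)\\
&\leq nz^{-n}\sum_{r\geq1}\theta^r\langle\one_A,J^{r-1}\one_A\rangle_{L^2(\pi)}
\leq\frac{na}{3s}\,e^{na/s}\leq ma\,e^{ma}.
\end{align*}
Put $x=ma\in[0,L]$. The function $x\mapsto\log(1+x/\delta)$ is concave and is at least $L\log2$ at $x=L$. Hence $x\leq2\log(1+x/\delta)$, and so
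\begin{equation}\label{equ:log}
\log(1+xe^x/\delta)\leq x+\log(1+x/\delta)\leq3\log(1+x/\delta).
\end{equation}
Since $n\log(1+\theta)\geq n/(7s)\geq m/14$, the bound \eqref{equ:layer} follows from \eqref{equ:jensen}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:banach}]
Write $T=T_{m,\delta}(\vert f(X_1)\vert)$, and let $u$ be the least non-negative number with $\pi(\vert f\vert>u)\leq L/m$. If $u=0$, the claim follows from $S_n^*f\leq S_n\vert f\vert$ and Lemma~\ref{lem:rare}.

Otherwise $L<m$. For $v<u$ the integrand defining $T$ is at least $(L/m)\log2$, so $uL/m\leq2T$. Let $h=f\min\{1,u/\vert f\vert\}$ and $g=\vert f-h\vert=(\vert f\vert-u)_+$. Then $S_n^*f\leq S_n^*h+S_ng$, and $\E[S_\ell^*h]\leq\E[S_\ell^*f]+\pi(g)$ for every $\ell$. It remains to apply \eqref{equ:bounded} to $h$ and Lemma~\ref{lem:rare} to $\vert f\vert$.
\end{proof}

For real functions the mean error can be estimated by the usual martingale decomposition. To obtain the right power of $s$ we use it only along a grid.

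\begin{lem}\label{lem:max}
For $h\in L^2_0(\pi)$ and $\ell\in\N$ we have $\E[S_\ell^*h]\leq8\sqrt{s/\ell}\,\norm{h}_2$.
\end{lem}

\begin{proof}
Let $\norm{h}_2=1$. The case $\ell\leq s$ is trivial, so let $\ell>s$ and $r=\lceil s\rceil\leq\min\{2s,\ell\}$. With $g=(\Id-K)^{-1}h$ we have
\[
\sum_{i=1}^jh(X_i)=M_j+g(X_1)-g(X_{j+1}),\qquad M_j=\sum_{i=1}^j\big(g(X_{i+1})-Kg(X_i)\big).
\]
The martingale $M$ satisfies $\E[M_\ell^2]=\ell\langle h,g+Kg\rangle_{L^2(\pi)}\leq2\ell s$. Let $\Lambda$ consist of the at most $2\ell/r$ multiples of $r$ in $[0,\ell]$. Then
\[
\ell S_\ell^*h\leq\max_{j\leq\ell}\vert M_j\vert+2\max_{j\in\Lambda}\vert g(X_{j+1})\vert+\max_{j\in\Lambda}\sum_{i=j+1}^{j+r}\vert h(X_i)\vert .
\]
We use Doob's inequality for the first maximum and bound the squares of the others by sums of squares. The three terms then have $L^2$ norms at most $2\sqrt{2\ell s}$, $2s\sqrt{2\ell/r}$ and $r\sqrt{2\ell/r}$. These add up to at most $8\sqrt{\ell s}$.
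\end{proof}

We also need some facts about independent sums. Part (i) below is a form of Klass's estimate \cite{Kla80}. We include the short proofs.

\begin{lem}\label{lem:iid}
Let $Y$ be centred and not almost surely zero, and write $e_j=e_j(Y)$ and $W_m=W_m(Y)$. For $j\in\N$ define $u_j>0$ by
\[
\E\big[\min\{Y^2/u_j^2,\ \vert Y\vert/u_j\}\big]=\frac1{2j}.
\]
Then the following bounds hold:
\begin{enumerate}
\item[(i)] $u_j/j\leq7e_j$;
\item[(ii)] $\frac1m\int_0^\infty\log(1+2m\Prob(Y>v))\dd v\leq35e_m$;
\item[(iii)] $e_k\leq4\ES_\delta(W_m)$;
\item[(iv)] $\frac1m\ES_{\delta/m}(Y_+)\leq4\ES_\delta(W_m)$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $Y_i=Q_Y(U_i)$ with independent uniform $U_i$.

(i) Put $\eta_i=\min\{\vert Y_i\vert/u_j,1\}$. Then $\E[\vert Y_i\vert\eta_i]=u_j/(2j)$ and $\E[\eta_i^2]\leq1/(2j)$. By the Cauchy--Schwarz inequality, independence and Jensen's inequality, with indices in $\{1,\dots,j\}$,
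\[
\E\Big[\Big(\sum_{i}Y_i^2\Big)^{1/2}\Big]\geq\sum_{i}\E\Big[\vert Y_i\vert\eta_i\Big(1+\sum_{l\neq i}\eta_l^2\Big)^{-1/2}\Big]\geq\frac{u_j}{\sqrt6}.
\]
By symmetrisation and Khintchine's inequality the left side is at most $2\sqrt2\,je_j$.

(ii) We have $2m\Prob(Y>v)\leq u_m^2/v^2$ for $v\leq u_m$, and $2m\int_{u_m}^\infty\Prob(Y>v)\dd v\leq u_m$. As $\int_0^\infty\log(1+v^{-2})\dd v\leq4$, the integral in (ii) is at most $5u_m$. Now use (i).

(iii) Choose $r=\min\{L,m\}$ disjoint blocks of $b=\lfloor m/r\rfloor\leq k$ indices, with block sums $Z_1,\dots,Z_r$. The product $D$ of the variables $1+\one_{\{Z_i>0\}}-\Prob(Z_i>0)$ has mean one and lies in $[0,2^L]$. Hence
\[
\ES_\delta(W_m)\geq\E[W_mD]=\frac{rb\,e_b}{2m}\geq\frac{e_k}4 .
\]

(iv) Let $E_i=\{U_i\leq\delta/m,\ Y_i>0\}$ and $E=\bigcup_{i\leq m}E_i$. Since $Y_i$ is centred,
\[
\E[Y_i\one_E]=(1-\Prob(E_1))^{m-1}\,\E[Y_i\one_{E_i}]\geq\frac\delta{2m}\ES_{\delta/m}(Y_+).
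\]
The claim follows from \eqref{equ:event}.
\end{proof}

Let us collect the properties of the Hardy transform. By Fubini's theorem,
\begin{equation}\label{equ:hardy_layers}
\cH Y=\int_0^\infty\log_+\frac{\Prob(Y>v)}{U}\dd v-\int_0^\infty\log_+\frac{\Prob(Y<-v)}{1-U}\dd v .
\end{equation}
At most one of the two integrals is non-zero, so they equal $(\cH Y)_+$ and $(\cH Y)_-$. Let $\psi(x)=\int_0^1\log_+(x/t)\dd t$, which is $x$ for $x\leq1$ and $1+\log x$ for $x\geq1$. Then, for all $t\in(0,1]$,
\begin{equation}\label{equ:hardy_ES}
\begin{split}
\ES_t\big((\cH Y)_+\big)&=\int_0^\infty\psi\big(\Prob(Y>v)/t\big)\dd v,\\
\ES_t(Y_+)&=\int_0^\infty\min\big\{1,\Prob(Y>v)/t\big\}\dd v .
\end{split}
\end{equation}
Consequently $Y_+\cx(\cH Y)_+$, and likewise for the negative parts. The identity $\Phi(y)=\Phi(y_+)+\Phi(-y_-)-\Phi(0)$ now gives $Y\cx\cH Y$. In particular the means agree. Since $\psi(x)\geq\log(1+x)$, we also have
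\begin{equation}\label{equ:T_hardy}
T_{m,\delta}(Y)\leq\frac1m\ES_{\delta/m}\big((\cH Y)_+\big).
\end{equation}
Finally, Hardy's inequalities \cite[Theorems 327 and 328]{HLP52} state that, for $p>1$ and $Z\geq0$,
\begin{equation}\label{equ:hardy_Lp}
\norm{\cH Y}_p\leq p\norm{Y}_p,\qquad\Big(\int_0^1\ES_t(Z)^p\dd t\Big)^{1/p}\leq\frac p{p-1}\norm{Z}_p .
\end{equation}
The first of these holds with equality for $p=1$.

\begin{proof}[Proof of Theorem \ref{thm:real}]
We may assume that $\pi(f)=0$ and that $Y$ is not almost surely zero. Let $u=u_k$ be as in Lemma~\ref{lem:iid} and put $h=\max\{-u,\min\{f,u\}\}$. By the definition of $u_k$,
\begin{equation}\label{equ:truncation}
\pi(\vert f\vert>u)\leq\frac1{2k},\qquad\vert\pi(h)\vert\leq\pi\big((\vert f\vert-u)_+\big)\leq\frac u{2k},\qquad\pi(h^2)\leq\frac{u^2}{2k}.
\end{equation}
If $L<m$, then $L/m\leq2/k$, and we apply \eqref{equ:bounded} and Lemma~\ref{lem:max} to $h-\pi(h)$. If $L\geq m$, then $k=1$ and we use $\vert h\vert\leq u$. In both cases, by Lemma~\ref{lem:iid}(i),
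\begin{equation}\label{equ:clipped}
\ES_\delta(\vert S_nh\vert)\leq Cu/k\leq Ce_k .
\end{equation}
Since $f\leq h+(f-u)_+$ and $1/(2k)\leq L/m$, Lemma~\ref{lem:rare} gives the first claim.

From $Y\cx\cH Y$ we get $W_m(Y)\cx W_m(\cH Y)$. We apply Lemma~\ref{lem:iid}(iii) to $Y$, and Lemma~\ref{lem:iid}(iv) to $\cH Y$. Together with \eqref{equ:T_hardy} this yields
\[
R_{m,\delta}(Y)\leq8\,\ES_\delta\big(W_m(\cH Y)\big).
\]
The same bounds hold for $-f$, and $\cH(-Y)$ has the law of $-\cH Y$. Hence the second claim follows from \eqref{equ:criterion}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
(i) Write $W=W_m(Y)$. Differentiating $\log(1+x/t)$ in $t$ shows that
\[
\log(1+x/\delta)\leq\log(1+2x)+\int_\delta^{1/2}\min\{1,x/t\}\frac{\dd t}t\qquad\text{for }x\geq0.
\]
We insert $x=m\Prob(Y>v)$ and integrate over $v$. By \eqref{equ:hardy_ES} and parts (ii) and (iv) of Lemma~\ref{lem:iid},
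\[
T_{m,\delta}(Y)\leq35e_m+4\int_\delta^{1/2}\ES_t(W_+)\frac{\dd t}t .
\]
As $\int_\delta^1\min\{1,a/t\}\dd t/t\leq\psi(a/\delta)$ for $a\in[0,1]$, the last integral is at most $\ES_\delta((\cH W)_+)$. By \eqref{equ:event} this is at most $2\ES_\delta(\cH W)$. Moreover, $e_m\leq e_k\leq4\ES_\delta(W)\leq4\ES_\delta(\cH W)$. Thus $R_{m,\delta}(Y)\leq C\ES_\delta(\cH W)$, and the same holds for $-Y$. Theorem~\ref{thm:real} and \eqref{equ:criterion} give $S_nf-\pi(f)\cx C\,\cH W$, and \eqref{equ:hardy_Lp} finishes the proof.

(ii) We have $\norm{S_n^*f}_p^p\leq2\int_0^{1/2}\ES_\delta(S_n^*f)^p\dd\delta$. So it suffices to bound the $L^p({\rm d}\delta)$ norms of the two terms in Theorem~\ref{thm:banach}. The sequence $\ell\,\E[S_\ell^*f]$ is non-decreasing and subadditive, whence $\E[S_{\ell'}^*f]\leq(1+\ell/\ell')\E[S_\ell^*f]$. In particular
\[
\E\big[S^*_{\lceil n/L\rceil}f\big]\leq(2+L/p)\,\E\big[S^*_{\lceil n/p\rceil}f\big],
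\]
and $L$ has $L^p({\rm d}\delta)$ norm at most $Cp$. By \eqref{equ:T_hardy} and \eqref{equ:hardy_Lp} the second term has norm at most $2p\,m^{1/p-1}\norm{f}_p$. The last assertion is Lemma~\ref{lem:max}.
\end{proof}

We turn to the extremal chain. It has a central cell, in which it produces independent samples, and two arms, along which the tails of the integrand are arranged in order. After reaching a very rare level it has to pass through all less rare levels of that arm. This mechanism is known from large deviations of reflected random walks, cf.\ \cite{DM10}.

\begin{proof}[Proof of Theorem \ref{thm:worst}]
\textit{Step 1: the chain.} Split $\{0,1\}\times(0,1)$ into the cells $I_0=\{0\}\times(0,1)$ and
\[
I_i=\{1\}\times(2^{-i-1},2^{-i}],\qquad I_{-i}=\{1\}\times(1-2^{-i},1-2^{-i-1}],\qquad i\geq1 .
\]
Their masses are $p_0=1/2$ and $p_{\pm i}=2^{-i-2}$. The kernel $P$ first updates the index of the cell and then draws a uniform point from the resulting cell. A non-zero index moves one step towards $0$ with probability $2/3$, and one step away otherwise. The index $0$ moves to each of $\pm1$ with probability $1/6$, and stays otherwise. Detailed balance holds, so $P$ is reversible.

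Let $g$ take the value $g_i$ on $I_i$, and put $\Delta_{\pm i}=g_{\pm i}-g_{\pm(i-1)}$ for $i\geq1$. We have
\[
\sqrt{p_i}\,(g_{\pm i}-g_0)=\sum_{j=1}^i2^{-(i-j)/2}\sqrt{p_j}\,\Delta_{\pm j}.
\]
As $(1-2^{-1/2})^{-2}\leq12$, Young's convolution inequality gives
\[
\operatorname{Var}(g)\leq\sum_{i\neq0}p_i(g_i-g_0)^2\leq12\sum_{i\neq0}p_i\Delta_i^2=18\,\langle g,(\Id-P)g\rangle .
\]
On functions with mean zero on every cell, $P$ vanishes. Thus $(\Id-P)^{-1}$ has norm at most $18$ on centred functions. With $\alpha=18/s$, the kernel $K^\circ=(1-\alpha)\Id+\alpha P$ satisfies Assumption~\ref{ass}. Note that $\alpha n\leq18m$.

In Steps 2 and 3 we drop the superscript $\circ$ and assume that $Y$ is not almost surely zero. We realise the chain as $X_j=Z_{N_{j-1}}$. Here $(Z_i)_{i\geq0}$ is a stationary chain with kernel $P$, and $N_j$ counts the successes, called \textit{updates}, in the first $j$ of an independent sequence of Bernoulli trials with parameter $\alpha$.

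\textit{Step 2: the central cell.} Let $U_0,U_1,\dots$ be independent uniform variables, independent of all other choices, and let $Z_i=(0,U_i)$ whenever $Z_i\in I_0$. Since $f$ has mean zero on the complement of $I_0$,
\[
\E\big[S_nf\,\big\vert\,(U_i)_{i\geq0}\big]=\sum_{i\geq0}\omega_iQ_Y(U_i),\qquad\omega_i=\frac1{2n}\sum_{j=0}^{n-1}\Prob(N_j=i)=\frac{\Prob(N_n>i)}{2\alpha n}.
\]
If $m\geq2$, then $\alpha n\geq9m$, and $\Prob(N_n\geq m)\geq1/2$ by Chebyshev's inequality. If $m=1$, we use $\Prob(N_n>0)\geq\alpha n/(1+\alpha n)$. In both cases $\omega_i\geq1/(72m)$ for $0\leq i<m$. Taking a conditional expectation decreases a variable in convex order, and so does shrinking independent centred summands. Hence $W_m(Y)/72\cx S_nf$, and Lemma~\ref{lem:iid}(iii) gives
\begin{equation}\label{equ:lower1}
\ES_\delta(S_nf)\geq e_k/288 .
\end{equation}

\textit{Step 3: the upper arm.} Choose $d\in\N$ with $\delta/(20m)<2^{-d}\leq\delta/(10m)$. Let $E$ be the event that one of $X_1,\dots,X_n$ lies in $F=\bigcup_{i\geq d}I_i$. The chain enters $F$ only at the start or at an update, so
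\[
\Prob(E)\leq(1+\alpha n)2^{-d-1}\leq\delta .
\]
We claim that, for $a\leq1/2$ and $A=\{1\}\times(0,a)$,
\begin{equation}\label{equ:arm}
\E[\one_ES_n\one_A]\geq c\,\delta\min\Big\{1,\frac1m\log\Big(1+\frac{ma}\delta\Big)\Big\}.
\end{equation}
If $a<2^{-d}$, then $A\subseteq F$. The left side equals $a/2$, and \eqref{equ:arm} follows from $\log(1+x)\leq x$.

Let $a\geq2^{-d}$. Put $n'=\lceil n/2\rceil$ and let $\sigma$ be the time of the first visit to $I_d$. The operator $\sum_{j<n'}K^j$ has norm at most $2s$ on centred functions. The cell index is itself a Markov chain, so from any point of $I_d$ the expected number of visits to $I_d$ in $n'$ steps is at most $\min\{n',n'p_d+2s\}\leq\min\{n',3s\}$. In stationarity this expected number is $n'p_d$. Therefore
\[
\Prob(\sigma\leq n')\geq p_d\max\{1,n'/(3s)\}\geq mp_d/7\geq\delta/560 .
\]
Let $r=\lfloor\log_2(2^da)\rfloor\in\{0,\dots,d-1\}$. Up to a null set, $A$ contains all cells $I_i$ with $i\geq d-r$. So after time $\sigma$ the chain stays in $A$ as long as it has made at most $r$ updates. By Markov's inequality, $\Prob(N_j\leq r)\geq1/2$ for $j\leq(r+1)/(2\alpha)$. Given $\sigma\leq n'$, the expected number of visits to $A$ up to time $n$ is thus at least
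\[
\frac12\min\Big\{\frac n2,\frac{r+1}{2\alpha}\Big\}\geq\frac n{72}\min\Big\{1,\frac{r+1}m\Big\}.
\]
Since $\log(1+ma/\delta)\leq\log(1+2^{r+1}/10)\leq r+1$, this proves \eqref{equ:arm}.

With $u$ and $h$ as in the proof of Theorem~\ref{thm:real}, write
\[
f=(f-u)_++h-g,\qquad g=(-f-u)_+ .
\]
We estimate the three parts on $E$. First, the range $v\leq u$ contributes to $T_{m,\delta}(Y)$ at most
\[
u\min\Big\{1,\frac{\log(1/\delta)}m\Big\}+\frac1m\int_0^\infty\log(1+m\Prob(Y>v))\dd v\leq\frac{4u}k+35e_m\leq Ce_k ,
\]
by Lemma~\ref{lem:iid}. For $v\geq u$ we have $\Prob(Y>v)\leq1/2$ by \eqref{equ:truncation}, and $\{f>v\}$ contains $\{1\}\times(0,\Prob(Y>v))$. Integrating \eqref{equ:arm} over $v\geq u$ we obtain
\[
\E[\one_ES_n(f-u)_+]\geq\delta\big(c\,T_{m,\delta}(Y)-Ce_k\big).
\]
Second, $\E[\one_E\vert S_nh\vert]\leq\delta\ES_\delta(\vert S_nh\vert)\leq C\delta e_k$ by \eqref{equ:clipped}.

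Third, by \eqref{equ:truncation} the function $g$ vanishes almost everywhere on the cells with positive index. From any other cell the chain can reach $F$ only through $I_0$, and $\Prob(E\mid X_1\in I_0)\leq2\delta$. We apply this to the path after time $j$ and, by reversibility, to the path before time $j$. It follows that $\Prob(E\mid X_j)\leq4\delta$ almost surely on $\{g(X_j)>0\}$. Hence $\E[\one_ES_ng]\leq4\delta\pi(g)\leq C\delta e_k$.

By \eqref{equ:event} the three estimates give $\ES_\delta(S_nf)\geq c\,T_{m,\delta}(Y)-Ce_k$. Together with \eqref{equ:lower1} this proves (i).

\textit{Step 4: parts (ii) and (iii).} Up to null sets, the reflection $t\mapsto1-t$ preserves $K^\circ$ and takes $-Q_Y$ to $Q_{-Y}$. So (i) also gives $\ES_\delta(-S_n^\circ f^\circ)\geq cR_{m,\delta}(-Y)$. Now (ii) follows from Theorem~\ref{thm:real} and \eqref{equ:criterion}.

For (iii) it suffices to show $\ES_\delta(W_m(\cH Y))\leq CR_{m,\delta}(Y)$ when $L\leq m$. Split both integrals in \eqref{equ:hardy_layers} at $v=u$. The parts with $v\leq u$ form the Hardy transform of $h(X_1)$. By \eqref{equ:truncation} and \eqref{equ:hardy_Lp}, it has mean at most $u/(2k)$, and its $p$-th absolute moment is at most $(pu)^p/(2k)$ for all $p\geq2$. Bernstein's inequality for independent variables, with $L/m\leq2/k$, bounds the expected shortfall of its sample mean by $Cu/k\leq Ce_k$.

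The negative part with $v>u$ can be dropped. In the positive part with $v>u$ we have $a=\Prob(Y>v)\leq L/m$, and independent uniform $U_i$ satisfy
\[
\E\bigg[\exp\bigg(\frac12\sum_{i=1}^m\log_+\frac a{U_i}\bigg)\bigg]-1=(1+a)^m-1\leq ma\,e^{ma}.
\]
By \eqref{equ:jensen} and \eqref{equ:log} this level contributes at most $\frac6m\log(1+ma/\delta)$. As $\frac1m\log(1+m/\delta)\leq3$ for $L\leq m$, integration over $v$ gives at most $18\,T_{m,\delta}(Y)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lazy}]
Let $\beta>0$ be small and put $\delta=m\beta$. For $j=1,\dots,m$ let $Y$ take each of the values $\pm1/j$ with probability $\beta e^j$, and let $Y=0$ otherwise. For $v<1/j$ the integrand of $T_{m,\delta}(Y)$ is at least $j/m$. Hence
\[
T_{m,\delta}(Y)\geq\frac1m\sum_{j=1}^m\frac1j\geq\frac{\log m}m .
\]

The first $n$ steps of the lazy sampler consist of runs of lengths $\ell_1,\ell_2,\dots$, which carry independent copies of $Y$. For $r\in\N$, the sum $\sum_i(\ell_i-r)_+$ counts the times that end a stretch of $r$ transitions without a new draw. Its mean is therefore at most $n(1-1/s)^r$. Taking $r=\lfloor4sj\rfloor\geq3sj$ gives $\E[\sum_i(\ell_i-4sj)_+]\leq ne^{-3j}$. For fixed $n$ and $\beta\to0$, two or more runs carry a non-zero value with probability $O(\beta^2)$. Thus
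\[
\E\Big[\Big(S_nf-\frac{4s}n\Big)_+\Big]\leq\sum_{j=1}^m\frac{\beta e^j}{nj}\,\E\Big[\sum_i(\ell_i-4sj)_+\Big]+O(\beta^2)\leq\beta
\]
once $\beta$ is small enough. By \eqref{equ:ES} we conclude that $\ES_\delta(S_nf)\leq4s/n+1/m\leq9/m$.
\end{proof}

\end{document}
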